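# Decentralized Restless Bandit with Many Players: Coherence-Time Thresholds for Reaching the Centralized Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $M$ distributed players on $N$ restless arms with the best centralized dynamic policy. The arms are independent finite-state Markov chains, possibly time-inhomogeneous, that evolve in the same way whether or not they are played. States change only at multiples of a coherence time $B$. A player sees the state of the arm it plays and may stay silent. For known dynamics, identical players with no communication and no collision feedback obtain at least $1/15$ of the centralized optimum over every horizon. We then determine when the best guaranteed fraction tends to one, as $M$ and $N/M$ tend to infinity. With collision feedback this happens if and only if $B/\log(N/M)\to\infty$. Without it, this happens if and only if $B/(N/M)\to\infty$. The policies run in time polynomial in the horizon and the model size. Their guarantees persist in the long run when the chains are unknown but stationary, irreducible and aperiodic.

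## I. Introduction

### A. Restless MAB with a Single Decision Maker

In a multi-armed bandit (MAB) with i.i.d. or rested Markovian rewards, a controller that knows the model loses at most a constant by always playing the arms with the largest means [1], [2]. This fails when arms are restless, that is, when they keep evolving while passive [3]. A controller can then follow the arms that are good at the moment. With one play per slot, this can multiply the reward by a factor of order $N$ [5].

Optimal control of general restless bandits is PSPACE-hard [4]. For bursty two-state arms that are observed only when played, Guha, Munagala and Shi gave a $(2+\epsilon)$-approximation of the optimal average reward [5]. They extended it to multiple plays and to a monotone class of multi-state arms. For unknown dynamics, Ortner *et al.* obtained regret $\tilde O(\sqrt t)$ against the optimal dynamic policy [6]. Recent work treats regret against the myopic policy [7], and regret and approximation for restless matchings [8].

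### B. Decentralized MAB

Decentralized MAB with i.i.d. rewards was studied in [9], [10]. Boursier and Perchet showed that players can use collisions to send bits [11], and the centralized asymptotic regret can be matched in this way [12]. Limits on what is possible without collision information are given in [13].

H. Liu, K. Liu and Zhao considered the decentralized restless problem with unknown dynamics [14]. For arms that evolve when passive, they used the *weak* regret, which compares the players with the $M$ best fixed arms. They set aside the comparison with the optimal dynamic policy as intractable. Later work such as [15] also uses a static benchmark.

The dynamic benchmark raises a question about information as well as computation. With i.i.d. arms, the players need to agree only once on which arms are best. With restless arms, every play can produce new and perishable information, and it may be worth most to another player. Collision feedback carries at most one bit per player per slot. It is therefore unclear whether distributed players can approach the centralized optimum, even when the model is known.

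### C. Main Results

We answer this question, in the worst case and for many players, for independent Markov arms whose evolution does not depend on the plays. This is the usual model of channels in spectrum access. States are constant over blocks of $B$ slots, as in block fading. The case $B=1$ places no restriction on the speed of the arms. There are three results.

First, decentralization never costs more than an absolute constant factor. Players that run the same program with private coins, and never observe a collision, earn $1/15$ of the centralized optimum (Theorem 1). The model must be known, but no stationarity, reversibility or mixing assumption is needed.

Second, when $M\to\infty$ and $N/M\to\infty$, we find exactly when the worst-case relative loss vanishes. The condition is $B/\log(N/M)\to\infty$ with collision feedback (Theorem 2) and $B/(N/M)\to\infty$ without it (Theorem 3). Collision feedback thus shortens the required coherence time exponentially. Neither threshold depends on the horizon or on the number of states. The worst case is taken over finite-horizon instances that may be time-inhomogeneous.

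Third, the positive results hold for the long-run reward when the chains are unknown, provided they are stationary, irreducible and aperiodic (Theorem 4).

Several ingredients come from earlier work. The linear program is a time-indexed form of Whittle's relaxation [3], [16]. Following simulated single-arm processes is the approach of Hong *et al.* [17], who treat centralized, fully observed arms. Random thinning is standard in contention resolution [18]. Sending bits through collisions is taken from [11], and the use of deterministic learning epochs follows [14].

Our policies rest on the fact that one late observation repairs any number of missed observations of an arm. The main work is to bound the queue of arms awaiting repair at every time, without stationarity, and to show that near-optimality requires exchanging only the names of a few arms. The converse shows that this exchange cannot be avoided.

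**Notation.** $[a,b]$ denotes an interval of integers, and $H(\cdot)$ is the binary entropy in nats.

## II. Problem Formulation

There are $M$ players, $N\ge M$ arms and $T$ slots. The state $s_i(t)$ of arm $i$ is a Markov chain on a finite set $\mathcal S_i$, with an arbitrary initial law and transition matrices that may depend on $t$. The chains are independent and are not affected by the players. Write
$$P_i^{u,t}(s,s')=\Pr[s_i(t)=s'\mid s_i(u)=s],$$
with a dummy state $s_i(0)=\varnothing$. State $s$ offers reward $r_i(s)\ge0$.

An instance is *$B$-coherent* if its slots form a whole number of blocks of length $B$ and all states are constant within each block. Every instance is $1$-coherent.

A centralized controller plays at most $M$ arms per slot, sees their states and collects their rewards. Its optimal expected total reward is denoted by $V^*$.

In the decentralized system, each player in each slot plays one arm or stays silent. It sees the state of the arm it plays, even in a collision. With *collision feedback*, it also learns whether another player chose the same arm. It observes nothing else. As in [14], colliding players either share the reward or all lose it. All four theorems hold under both conflict models. Unless stated otherwise, players know the model and may use identities, a common clock and shared coins.

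Let $R$ be the total reward of all players. Define
$$\Gamma_1(M,N,B)=\inf\ \sup_\Phi\ \frac{\mathbb E_\Phi R}{V^*}.$$
The infimum is over all $B$-coherent instances with $V^*>0$, and the supremum is over decentralized policies with collision feedback. Define $\Gamma_0(M,N,B)$ in the same way without collision feedback.

## III. The Catch-Up Policies

The policies start from a linear program. For $0\le u<t\le T+1$, the variable $x_i(u,s,t)\ge0$ stands for the probability that arm $i$ is played in slot $u$ in state $s$ and is next played in slot $t$. Here $u=0$ is the start, and $t=T+1$ means never. With $y_i(0,\varnothing)=1$, the program is
$$
\begin{aligned}
\text{maximize}\quad&\sum_{t=1}^T\sum_{i,s}y_i(t,s)\,r_i(s)\\
\text{subject to}\quad&y_i(t,s')=\sum_{u<t}\sum_s x_i(u,s,t)P_i^{u,t}(s,s')&&(1\le t\le T),\\
&\sum_{t>u}x_i(u,s,t)=y_i(u,s)&&(0\le u\le T),\\
&\sum_{i,s}y_i(t,s)\le M&&(1\le t\le T).
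\end{aligned}\tag{1}
$$
Let $U$ be its value.

A feasible point defines a random set $D_i$ of *requests* for each arm. For every $(u,s)$, draw independently a slot $\tau_i(u,s)$ with law $x_i(u,s,\cdot)/y_i(u,s)$, taking $T+1$ if $y_i(u,s)=0$. Starting from $t_0=0$, put $t_{n+1}=\tau_i(t_n,s_i(t_n))$ until $T+1$ is reached. Let $D_i=\{t_1,t_2,\dots\}\cap[1,T]$. Given these coins, the path of arm $i$ up to slot $u$ determines $D_i\cap[1,u]$ and the first request after $u$.

A player that misses a request does not learn when the next one is due. It recovers as follows. Suppose it last saw arm $i$ in slot $u$ and now sees it in slot $t$. It samples the intermediate states from their conditional law given $s_i(u)$ and $s_i(t)$, and from then on treats the sample as the true path. We call this *catching up*. The first policy is given in Fig. 1.

> **Fig. 1. The catch-up policy, run by each player with private coins**
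>
> 1. Solve (1). *Hold* each arm independently with probability $1-e^{-1/(8M)}$. Draw the coins $\tau_i$ of the held arms.
> 2. At the start of slot $t$, append to a first-in first-out queue every held arm that has a request in slot $t$ and is not already queued.
> 3. If the queue is empty, stay silent. Otherwise play the arm at its head, remove it from the queue, and catch up on it.

Step 2 can be carried out because an arm outside the queue has had no request since its last play. Its next request is therefore known.

### A. Exploit Collision Feedback

To approach the optimum, players must help each other. They cannot afford to exchange observations. In the second policy, each arm is tracked privately by one owner. Only arms that are to be played for a long stretch are named to a team.

Fix an integer $J\ge15$, and set
$$\varepsilon=1/J,\qquad k=J^3,\qquad p=1-7\varepsilon,\qquad \Lambda=\lceil JN/M\rceil .$$
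Let $K$ be the largest multiple of $k$ with $(J+2)K\le B$, and let $K'=(1+3\varepsilon)K$. Cut every block into $J$ consecutive *segments* of at most $K'$ slots each. Number the segments $u=1,2,\dots$ over the whole horizon.

The first request of an arm in a block is its *look request*. Its other requests in that block are *repeats*. Let $\rho_i(u)$ be the number of repeats of arm $i$ in segment $u$. Using one more independent coin, arm $i$ *calls* in segment $u$ with probability $\rho_i(u)/K'$. From an optimal solution of (1), compute
$$\alpha_u=\frac1{MK'}\sum_i\Pr[i\text{ has a look request in }u],\qquad \beta_u=\frac1{MK'}\sum_i\mathbb E\rho_i(u),$$
$$c_u=\lceil p\alpha_uK'\rceil+\varepsilon K,\qquad h_u=\lceil p\beta_uk\rceil+\varepsilon k.\tag{2}$$

The policy is given in Fig. 2. Appendix B checks that its segments and timetable fit under the hypotheses of Theorem 2(a).

> **Fig. 2. The team catch-up policy**
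>
> 1. Form $\lfloor M/k\rfloor$ teams of $k$ players. Using shared coins, give each arm independently at most one owner, choosing each team member with probability $p/M$.
> 2. Each block begins with an opening round of $K$ slots, which are *free* for all players. Then, for each segment $u$ of the block, there is a talk phase of $K/J$ slots followed by round $u$ of $K$ slots. In slot $v$ of round $u$, member $m\in[0,k-1]$ of a team staffs *lane* $(m+v)\bmod k$ if this number is less than $h_u$. Otherwise the slot is free for that member.
> 3. Each player uses its free slots of the block, in order, for one *stage* per segment. Stage $u$ has $c_u$ slots. At its start, the player appends to its first-in first-out queue each owned, unqueued arm with a look request in segment $u$. In each slot of the stage it plays the head of the queue, if any, removes it, and catches up. The queue carries over between blocks.
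> 4. In the talk phase before round $u$, each player owning at most $\Lambda$ arms lists those of its arms that call in $u$ and were unqueued at the end of stage $u$. It truncates the list to $k$ arms and sends it to every teammate through collisions.
> 5. The first $h_u$ arms listed in a team are assigned to distinct lanes. In round $u$, whoever staffs a lane plays its arm.
>
> A player with no task stays silent. States seen outside Step 3 are ignored.

### B. Eliminate Knowledge of the Dynamics

Suppose that each arm moves from block to block by a fixed unknown transition matrix. Each player then proceeds in epochs $n=1,2,\dots$. Epoch $n$ begins by playing arms $1,\dots,N$ in turn for $n^3$ blocks each. The empirical state and transition frequencies from these plays define an estimated model, with uniform rows for states from which no transition was seen.

The epoch continues with $n^3$ *frames* of $n$ blocks each. In each frame, the policy of Fig. 1 or Fig. 2 is run from scratch, with fresh coins, on the estimated model. If an observation is impossible under that model, the missing states are filled in arbitrarily.

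## IV. The Price of Decentralization

We begin with the bound that holds for every instance.

**Theorem 1.** *For every instance of Section II, the policy of Fig. 1 satisfies*
$$\mathbb ER\ \ge\ \frac{e^{1/8}}{16}\,V^*\ \ge\ \frac{V^*}{15}.$$
*It uses no identities, shared coins or collision feedback. Moreover, for every centralized policy there is a feasible point of (1) with which Fig. 1 earns, in every slot, at least $1/15$ of that policy's expected reward in the slot.*

*Proof.* See Appendix A.

If collisions destroy the reward, identical players with private coins cannot guarantee more than $1/e$ for all $M$. Indeed, with one slot and $M$ arms of reward one, each such arm is played alone with probability at most $(1-1/M)^{M-1}$.

The next theorem is the main result.

**Theorem 2 (with collision feedback).**

*(a) Let $J\ge15$ be an integer, $M\ge J^4$, and $B\ge J^{12}\log_2(2N/M)$. On every $B$-coherent instance, the policy of Fig. 2 satisfies $\mathbb ER\ge(1-14/J)V^*$.*

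*(b) For every $C>0$ there is $\epsilon>0$ such that $\limsup\Gamma_1\le1-\epsilon$ along every sequence with $M\to\infty$, $N/M\to\infty$ and $B\le C\ln(N/M)$.*

*Consequently, when $M\to\infty$ and $N/M\to\infty$,*
$$\Gamma_1(M,N,B)\to1\quad\Longleftrightarrow\quad B/\ln(N/M)\to\infty .$$

*Proof.* See Appendix B.

The exponents in (a) have not been optimized. Program (1) has $O(NT^2\max_i|\mathcal S_i|)$ variables, and catching up needs only the matrices $P_i^{u,t}$. Both policies therefore run in time polynomial in $T$ and the size of the model.

**Theorem 3 (without collision feedback).**

*(a) Let $J\ge2$ be an integer, $M\ge J^4$, and $B\ge2J^5N/M$. Then $\Gamma_0\ge1-5/J$, by a polynomial-time policy that does not use the transition probabilities.*

*(b) For every $C>0$ there is $\epsilon>0$ such that $\limsup\Gamma_0\le1-\epsilon$ along every sequence with $M\to\infty$, $N/M\to\infty$ and $B\le CN/M$.*

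*Consequently, when $M\to\infty$ and $N/M\to\infty$, we have $\Gamma_0\to1$ if and only if $B/(N/M)\to\infty$.*

*Proof.* See Appendix C.

For unknown dynamics, let $R(t)$ be the players' reward in the first $t$ slots. Let $V^*(t)$ be the optimum over these slots for a centralized controller that knows the model.

**Theorem 4.** *Suppose that the block states of each arm form a stationary, irreducible and aperiodic chain. Suppose that the players know $M$, $N$, $B$, the state spaces and the rewards, but not the transition matrices. Then $v^*=\lim_t V^*(t)/t$ exists, and the epoch policy of Section III-B has the following guarantees.*

*(a) If $B=1$ and Fig. 1 is used, then $\liminf_t\mathbb ER(t)/t\ge v^*/15$. The players need no identities, shared coins, collision feedback or common clock. They may start at arbitrary fixed times.*

*(b) If the hypotheses of Theorem 2(a) hold, the players start together, and Fig. 2 is used, then $\liminf_t\mathbb ER(t)/t\ge(1-14/J)v^*$.*

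*Proof.* See Appendix D.

## V. Conclusion

For independent Markov arms that are unaffected by play and whose states are seen when played, distributed players can always earn a constant fraction of the centralized dynamic optimum. With many players and many arms per player, the worst-case relative loss vanishes exactly when the coherence time is much larger than $\log(N/M)$ with collision feedback, or than $N/M$ without it.

We have not determined the best constant in Theorem 1 or the thresholds for a fixed number of players. The hard instances are time-inhomogeneous, so the thresholds could be lower for stationary reversible chains.

## Appendix A. Proof of Theorem 1

We first relate (1) to the centralized problem.

**Lemma 1.** *Every centralized policy induces a feasible point of (1) in which $y_i(t,s)$ is the probability of playing arm $i$ in slot $t$ in state $s$. In particular, $U\ge V^*$. For every feasible point,*
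$$\Pr[t\in D_i,\ s_i(t)=s]=y_i(t,s).\tag{3}$$

*Proof.* Let $x_i(u,s,t)$ be the probability that the policy plays arm $i$ in slot $u$ in state $s$ and next plays it in slot $t$. This event is determined by the controller's coins, the paths of the other arms, and the path of arm $i$ up to $u$. Given the event, $s_i(t)$ therefore has law $P_i^{u,t}(s,\cdot)$. This gives the first constraint of (1), and the other two are immediate. The same argument applied to consecutive requests proves (3) by induction on $t$. ∎

Next we show that catching up is exact in distribution. Consider a rule that chooses which arms to inspect in each slot, using its coins and a *record* of what earlier inspections returned. In the *transparent* system, inspecting arm $i$ in slot $t$ returns its true path up to $t$. In the real system, it returns the path obtained by catching up.

**Lemma 2.** *The rule's coins and the record have the same joint law in the two systems.*

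*Proof.* Fix the rule's coins and a value of the record before slot $t$. Let $u_i$ be the last inspection of arm $i$ in that record, or $0$ if there is none. In either system, the event that the record takes this value fixes $s_i(u_i)$ and involves arm $i$ only through its path up to $u_i$. Given this event, the continuations of the arms are thus independent Markov chains started from the states $s_i(u_i)$.

An inspection in the transparent system returns such a continuation up to $t$. In the real system, it returns an endpoint with law $P_i^{u_i,t}(s_i(u_i),\cdot)$ and an interior drawn from its conditional law given both endpoints. These laws agree. The lemma follows by induction on $t$. ∎

In both systems, the recorded state at an inspection is the true state. Expected rewards of inspections may therefore be computed in the transparent system. There the sets $D_i$ are independent and do not depend on the queue.

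Fix a player, a slot $t$, and a held arm $i$ with $t\in D_i$. For each other held arm $j$ with a request in $[1,t]$, define its *age* as $a_j=t-\max(D_j\cap[1,t])$. Let $n(x)$ be the number of these arms with age at most $x$.

**Lemma 3.** *If $n(4w-3)<w$ for every integer $w\ge1$, then the player plays arm $i$ in slot $t$.*

*Proof.* We show, in decreasing order of age, that each such arm $j$ is played in some slot of
$$[\,t-a_j,\ t-\lfloor a_j/2\rfloor\,].$$
Let $a=a_j$. By induction, every arm of age at least $2a+2$ is played at or after its last request in $[1,t]$, and before slot $t-a$. None of these arms is queued in slot $t-a$.

The queue in that slot thus contains $j$ and at most $n(2a+1)$ further arms, including possibly $i$. The hypothesis with $w=\lceil a/2\rceil+1$ gives $n(2a+1)\le\lceil a/2\rceil$. Arms that join later stand behind $j$. Hence $j$ is played by slot $t-a+\lceil a/2\rceil=t-\lfloor a/2\rfloor$, which completes the induction.

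Since $n(1)=0$, every age is at least $2$. Every other arm has therefore left the queue before slot $t$ and does not rejoin by slot $t$. So $i$ is the only queued arm in slot $t$. ∎

We now bound the probability of the hypothesis of Lemma 3. Let $\lambda=1/8$. Represent the choice to hold arm $j\ne i$ by the event $\nu_j\ge1$, where the $\nu_j$ are independent Poisson variables of mean $\lambda/M$. Attach $\nu_j$ independent copies of $D_j$ to arm $j$, the first being the true one. Counting all copies can only increase $n(\cdot)$.

By Poisson splitting, the numbers of copies of ages $x=0,1,\dots$ are independent Poisson variables. By (3) and the last constraint of (1), their means are at most
$$\frac\lambda M\sum_j\Pr[t-x\in D_j]\le\lambda .$$
The hypothesis therefore has probability at least $\Pr[\Pi(4w-2)<w\text{ for all }w\ge1]$, where $\Pi$ is a Poisson process of rate $\lambda$.

The ballot theorem [19] states that i.i.d. nonnegative integer variables $\xi_1,\xi_2,\dots$ of mean $\theta<1$ satisfy
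$$\Pr[\xi_1+\dots+\xi_w<w\text{ for all }w\ge1]=1-\theta .$$
Thus the event $\{\Pi(4w)<w\text{ for all }w\}$ has probability $1-4\lambda$. It is the intersection of the independent events $\{\Pi(2)=0\}$ and $\{\Pi(4w)-\Pi(2)<w\text{ for all }w\}$. Hence
$$\Pr[\Pi(4w-2)<w\text{ for all }w\ge1]=(1-4\lambda)e^{2\lambda}.$$

The hypothesis of Lemma 3 is independent of the path, the requests and the holding of arm $i$. By Lemmas 1–3, the expected reward of the state that one player plays in slot $t$, ignoring collisions, is at least
$$(1-e^{-\lambda/M})(1-4\lambda)e^{2\lambda}\sum_{i,s}y_i(t,s)r_i(s).\tag{4}$$

The holdings of the other players are independent of this player's run. With probability $e^{-\lambda(M-1)/M}$, none of them holds the played arm, and there is no collision. Summing over the players, the coefficient in (4) becomes
$$M(e^{\lambda/M}-1)\,e^{\lambda}(1-4\lambda)\ \ge\ \lambda e^\lambda(1-4\lambda)=\frac{e^{1/8}}{16}.$$
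Both claims now follow from Lemma 1. ∎

## Appendix B. Proof of Theorem 2

### Part (a)

Here the queues run close to capacity, so Lemma 3 does not suffice. Consider a first-in first-out queue that operates in stages, with $c_u\le K$ service slots in stage $u$. Arm $j$ joins at the start of each stage in a set $E_j$, unless it is already queued.

**Lemma 4.** *Let $0<\varepsilon\le1$ and $d=\varepsilon K\ge8$. Suppose that $E_i$ is fixed for one arm $i$, that the other sets $E_j$ are independent, and that $\sum_{j\ne i}\Pr[u\in E_j]\le c_u-d$ for all $u$. Then the queue is nonempty at the end of any given stage $t$ with probability at most $q/(1-q)^2$, where $q=\exp(-\varepsilon^3K/512)$.*

*Proof.* Let $Q(b)$ be the queue length at the end of stage $b$, with $Q(0)=0$. For $1\le a\le b\le t$, put
$$\ell=b-a+1,\qquad f=t-b,\qquad c_{ab}=\sum_{u=a}^bc_u,$$
$$Y_{ab}=\sum_j\Big(\mathbf 1\{a\in E_j\}+\mathbf 1\{E_j\cap[a+1,b]\ne\emptyset\}\Big).$$

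Suppose $Q(b)>0$, and let $a$ be the stage at which the arm then at the head joined. Every service slot of stages $a,\dots,b$ was used for an entry that joined by stage $a$. Every remaining entry joined in $[a,b]$, and the remaining entries are distinct arms. Therefore
$$Q(b)\le\min\{\,Y_{ab},\ Q(a-1)+Y_{ab}-c_{ab}\,\}.\tag{5}$$

Assume that
$$Y_{ab}\le\max\{c_{ab}-d\ell/2,\ df/2\}\qquad\text{for all }1\le a\le b\le t.\tag{6}$$
Then $Q(b)\le d(t-b)/2$ for all $b\le t$, by induction on $b$. Indeed, if $Y_{ab}\le df/2$, use the first term of (5). Otherwise use the second term together with $Q(a-1)\le d(f+\ell)/2$. In particular, (6) implies $Q(t)=0$.

It remains to bound the probability that (6) fails. The variable $Y_{ab}$ is a sum of independent terms with values between $0$ and $2$. Its mean is at most $\mu=c_{ab}-d\ell+2\le K\ell$. The maximum in (6) is at least the average of its two terms with weights $1-\varepsilon/8$ and $\varepsilon/8$. It is therefore at least
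$$c_{ab}-\frac{5d\ell}8+\frac{\varepsilon df}{16}\ \ge\ \mu+\frac{d\ell}8+\frac{\varepsilon df}{16}.$$

Take $z=\varepsilon/32$. For $0\le y\le2$ we have $e^{zy}\le1+(z+2z^2)y$, so $\mathbb Ee^{zY_{ab}}\le e^{(z+2z^2)\mu}$. By Markov's inequality, (6) fails at $(a,b)$ with probability at most
$$\exp\Big(2z^2K\ell-\frac{zd\ell}8-\frac{z\varepsilon df}{16}\Big)=\exp\Big(-\frac{\varepsilon^2K}{512}(\ell+\varepsilon f)\Big)\le q^{\ell+f}.$$
Summing over $\ell\ge1$ and $f\ge0$ proves the lemma. ∎

*The timetable fits.* Let $\ell_0=\log_2(2N/M)\ge1$. Then
$$K>\frac B{J+2}-k\ \ge\ \frac{J^{11}\ell_0}2.\tag{7}$$
In particular $K\ge(J+2)k$. Thus $JK'=(J+3)K\ge(J+2)(K+k)>B$, and the segments exist. The rounds and talk phases of a block take $(J+2)K\le B$ slots.

By (1) and (3), $\alpha_u+\beta_u\le1$. Hence (2) gives
$$\frac{c_u}K+\frac{h_u}k\le p(1+3\varepsilon)+4\varepsilon\le1 .$$
So $c_u\le K$ and $h_u\le k$, and each team member has $K(1-h_u/k)\ge c_u$ free slots in round $u$. The opening round supplies $K$ more. The free slots before round $u$ therefore suffice for all stages of the block up to and including $u$. Stage $u$ ends before the talk phase that precedes round $u$.

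*The messages fit.* Ownership is common knowledge, so a list can be encoded in $k$ fields. Each field is blank or names one of the sender's arms, and takes
$$\lceil\log_2(\Lambda+1)\rceil\le\log_2(4JN/M)\le J\ell_0/2$$
bits. Team number $g$ signals on arm $g$, one ordered pair of members at a time. The receiver plays the arm. The sender plays it to send $1$ and stays silent to send $0$. All teams talk simultaneously on different arms, so no bit is corrupted. The total time is at most $k^3J\ell_0/2\le K/J$ slots, by (7).

*The players have the information they need.* The next look request of an unqueued arm is known, as in Fig. 1. Consider an arm that is unqueued at the end of stage $u$. If it has no look request in the current block up to segment $u$, it cannot call in $u$. Otherwise its owner has already played it in this block. Its state is constant in the block, so the owner knows $\rho_i(u)$.

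A listed arm does not rejoin the queue in the same block. Each arm has at most one owner, and each lane is staffed by exactly one player at a time. There are thus no collisions outside the talk phases.

*The reward.* Regard the plays of Step 3 as the inspections of a single rule. A lane earns the reward of a state inspected earlier in the same block. The reward outside the talk phases is thus a function of the coins and the record. By Lemma 2, we may work in the transparent system.

Fix an arm $i$ and a segment $u$. Condition on the path, requests and calls of arm $i$. The arm has an owner with probability at least $p(1-k/M)\ge p(1-\varepsilon)$. Condition also on its owner. Each of the following three events then fails with probability at most $\varepsilon$.

1. *The owner's queue is empty at the end of stage $u$.* Let $E_j$ be the set of segments with a look request of $j$ if $j$ has this owner, and the empty set otherwise. By (2), $\sum_{j\ne i}\Pr[v\in E_j]\le p\alpha_vK'\le c_v-\varepsilon K$ for all $v$. Apply Lemma 4. By (7), $q\le e^{-J^8/1024}\le\varepsilon/4$.
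2. *The owner has at most $\Lambda$ arms.* The number of its other arms has mean at most $N/M$. Apply Markov's inequality.
3. *Fewer than $h_u$ other arms of the team call in $u$.* Their number is a sum of independent indicators with mean at most $p\beta_uk$ and variance at most $k$. Chebyshev's inequality gives the bound $k/(\varepsilon k)^2=\varepsilon$.

On event 1, a look request of arm $i$ in segment $u$ is served in stage $u$. That play lies in the same block as the request, so it earns the same reward. On all three events, a call of arm $i$ in segment $u$ receives a lane and earns the arm's current reward $K$ times. The call occurs with probability $\rho_i(u)/K'$.

Given the path and the requests of arm $i$, the expected number of rewarded plays per request in each block is therefore at least
$$p(1-\varepsilon)(1-3\varepsilon)\frac K{K'}\ \ge\ (1-7\varepsilon)(1-\varepsilon)(1-3\varepsilon)^2\ \ge\ 1-14\varepsilon .$$
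By Lemma 1, $\mathbb ER\ge(1-14/J)U\ge(1-14/J)V^*$.

### Part (b)

A $2B$-coherent instance is also $B$-coherent. After replacing $B$ by $2B$, we may assume $2\le B\le2C\ln(N/M)$. Put $L=\lfloor N/(MB)\rfloor$ and $N_0=MLB$. Then $L\to\infty$, and eventually $B\le3C\ln L$. Let $\delta=1/256$, and choose $\epsilon>0$ with
$$9\sqrt\epsilon\le\delta,\qquad 9C\,H(\sqrt\epsilon)\le\delta/2.\tag{8}$$

*The instance.* The horizon has $3L$ blocks. The first $L$ form the *survey*. They are followed by $L$ *periods*, each consisting of a *test block* and then a *pay block*.

Each arm $i\le N_0$ has a *date* $\theta_i$, uniform on $[1,L]$, and a *flag* $g_i$, equal to $1$ with probability $1/B$ and to $0$ otherwise. All dates and flags are independent. The state always shows the block number and $\theta_i$. It shows $g_i$ only during period $\theta_i$. The arm has reward $1$ in the pay block of period $\theta_i$ if $g_i=1$, and reward $0$ otherwise. The remaining arms have a single state with reward $0$. These arms are independent $B$-coherent Markov chains.

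*The centralized value.* A controller learns all dates in the survey. In a given period, the number $Z$ of arms with that date has mean $MB$ and variance at most $MB$. The controller inspects $Z'=\min(Z,MB)$ of them in the test block and finds $G$ flagged arms. It then earns $B\min(G,M)$. Since
$$\mathbb E|G-M|\le\mathbb E|G-Z'/B|+\mathbb E(MB-Z')/B\le2\sqrt M,$$
we have
$$V^*\ge N_0(1-2/\sqrt M).\tag{9}$$

Now fix a decentralized policy. A *visit* is a pair (arm, slot) chosen by at least one player. Let $W$ be the number of visits at which the arm has reward $1$, so that $R\le W$. We suppose that
$$\mathbb EW\ge(1-\epsilon)N_0\tag{10}$$
and derive a contradiction for large $L$.

*Step 1: collisions are rare.* The survey, the test blocks and the pay blocks each contain $N_0$ player-slots. If one of these three parts has $v$ visits, then at most $2(N_0-v)$ of its player-slots are in collision. All counts in this step are expectations.

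By (10), the pay blocks contain at least $(1-\epsilon)N_0$ visits, and at most $\epsilon N_0$ visits without reward.

Call the first visit to arm $i$ during period $\theta_i$ a *test*. Whether and when arm $i$ is tested is independent of $g_i$. Only tested, flagged arms contribute to $W$, and each contributes at most $B$. There are thus at least $(1-\epsilon)N_0$ tests.

A test in a pay block has no reward with probability $1-1/B\ge1/2$. So at most $2\epsilon N_0$ tests lie in pay blocks. The test blocks therefore contain at least $(1-3\epsilon)N_0$ tests and at most $3\epsilon N_0$ other visits.

The time of the very first visit to arm $i$ is independent of $\theta_i$. If this visit occurs after the survey, it falls outside period $\theta_i$ with probability $1-1/L\ge1/2$. It is then neither a test nor rewarded. Hence at most $2(3\epsilon+\epsilon)N_0=8\epsilon N_0$ of the $N_0$ arms are first visited after the survey. Every other tested arm is visited in the survey, which thus has at least $(1-9\epsilon)N_0$ visits.

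In total, at most $2(1+3+9)\epsilon N_0=26\epsilon N_0$ player-slots are in collision. Call a player *noisy* if it sees more than $\sqrt\epsilon\,T$ collisions, where $T=3LB$. By Markov's inequality, the expected number of noisy players is at most $9\sqrt\epsilon\,M$.

*Step 2: rare collisions cannot name many arms.* Call a play *lucky* if it is that player's first play of some arm $i$, it occurs in period $\theta_i$, and $g_i=1$.

Fix a player, all coins, and a sequence $\zeta\in\{0,1\}^T$. Run the player's program on the true arms with $\zeta$ in place of its collision feedback, extending the program arbitrarily to impossible histories. In this run, the date and flag of an unplayed arm are independent of the player's history. Each play is therefore lucky with conditional probability at most $1/(LB)$. These bounds sum to $3$. By the Chernoff bound, the run has at least $\delta L$ lucky plays with probability at most $(3e/(\delta L))^{\delta L}$.

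There are at most $e^{TH(\sqrt\epsilon)}$ sequences with at most $\sqrt\epsilon\,T$ ones. The actual run of a player that is not noisy coincides with the run for one of them. The probability that the player is not noisy and has at least $\delta L$ lucky plays is thus at most
$$\exp\Big(3LB\,H(\sqrt\epsilon)-\delta L\ln\frac{\delta L}{3e}\Big).$$
By (8) and $B\le3C\ln L$, this tends to zero uniformly over policies.

*Step 3: the arms a player already knows do not suffice.* Fix a player. Let $n_\ell$ be the number of arms with date $\ell$ that it played before period $\ell$ began. Then $\sum_\ell n_\ell\le3LB$. Given the dates and the history before period $\ell$, the flags of these arms are still independent with mean $1/B$. By concavity, the expected number of periods $\ell$ in which one of these arms is flagged is
$$\mathbb E\sum_{\ell=1}^L\big(1-(1-1/B)^{n_\ell}\big)\le L\big(1-(1-1/B)^{3B}\big)\le\frac{63}{64}L .$$
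The last step uses $(1-1/B)^B\ge1/4$.

In every other period, the player needs a lucky play in order to visit an arm with reward $1$. In any period it contributes at most $B$ to $W$. Combining the three steps,
$$\mathbb EW\le N_0\Big(\frac{63}{64}+\delta+9\sqrt\epsilon+o(1)\Big)\le N_0\big(1-2\delta+o(1)\big).$$
Since $\epsilon\le\delta$, this contradicts (10) for large $L$. Thus eventually every policy has $\mathbb ER<(1-\epsilon)N_0$. Together with (9), this proves (b).

Finally, if $B/\ln(N/M)\to\infty$, then (a) eventually applies for each fixed $J$. Otherwise (b) applies along a subsequence. ∎

## Appendix C. Proof of Theorem 3

*Part (a).* Let $\varepsilon=1/J$ and $k=J^3$, and form $\lfloor M/k\rfloor$ teams of size $k$. Assign each arm independently to at most one team, choosing each team with probability $(1-\varepsilon)k/M$.

A team with at most $\varepsilon B$ arms acts as follows in every block. All members first play all of the team's arms, in the same order. Member $m\in[1,k]$ then plays the team's $m$th best arm, if there is one, for the rest of the block. Ties are broken by index. All other players stay silent.

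Condition on the states in a block, and let $i$ be one of the $M$ best arms in that block. It is assigned to a team with probability at least $(1-\varepsilon)^2$. Given this, Markov's inequality shows that the team has fewer than $JkN/M$ other arms with probability at least $1-\varepsilon$. In that case it has at most $2J^4N/M\le\varepsilon B$ arms.

The number of other arms of the team among the $M$ best has mean at most $(1-\varepsilon)k$ and variance at most $k$. By Chebyshev's inequality, it is less than $k$ with probability at least $1-\varepsilon$.

When both events hold, arm $i$ is played alone for at least $(1-\varepsilon)B$ slots. The policy therefore earns a fraction at least $(1-\varepsilon)^3(1-2\varepsilon)\ge1-5\varepsilon$ of the reward of the $M$ best arms in every block. No centralized policy earns more than that reward.

*Part (b).* Replace $B$ by $2B$, so that $2\le B\le2CN/M$. Put $n_0=\min(B,\lfloor N/M\rfloor)$. Eventually $n_0\ge2$ and $B/n_0\le\max(1,4C)$.

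Take a horizon of two blocks. Each of $Mn_0$ arms is flagged independently with probability $1/n_0$, and its state shows the flag throughout. A flagged arm has reward $1$ in the second block. All other rewards are $0$. A controller sees all flags in the first block, so $V^*\ge B(M-\sqrt M)$.

A player sees at most $2B$ arms. Without collision feedback, it has no information about an arm that it has not played. It therefore never plays a flagged arm with probability at least
$$(1-1/n_0)^{2B}\ge16^{-B/n_0}\ge16^{-\max(1,4C)}=:\epsilon .$$
Hence $\mathbb ER\le(1-\epsilon)MB$, which proves (b). The equivalence follows as in Theorem 2. ∎

## Appendix D. Proof of Theorem 4

By stationarity, a controller can run two optimal policies one after the other. Thus $n\mapsto V^*(nB)$ is superadditive. Rewards per slot are bounded by $Mr_{\max}$, where $r_{\max}=\max_{i,s}r_i(s)$. By Fekete's lemma, $v^*$ exists.

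A finite irreducible aperiodic chain mixes geometrically. The empirical frequencies of states and of consecutive pairs over $n^3$ blocks therefore have variance $O(n^{-3})$. All stationary probabilities are positive, so the estimated initial laws and transition matrices of epoch $n$ have expected error $O(n^{-3/2})$.

Let $\delta_n$ be the total variation distance between the estimated and the true joint laws of the $N$ paths over $n$ blocks. Coupling the paths step by step gives $\mathbb E\delta_n=O(n^{-1/2})$.

Every frame of epoch $n$ except the first begins at least $n$ blocks after the exploration ends. Given the exploration data, the law of the paths in such a frame is within total variation distance $\delta_n'$ of the stationary law, for a deterministic sequence $\delta'_n\to0$. A change of $\delta$ in total variation changes the expected reward per slot of any fixed policy, and hence also the optimum per slot, by at most $Mr_{\max}\delta$.

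For (b), all players explore the same arm at the same time, so they have the same estimates. They use the same deterministic solver for (1). Apply Theorem 2(a) to the estimated model. Each frame after the first then earns, per slot and in expectation, at least
$$(1-14/J)\frac{V^*(nB)}{nB}-Mr_{\max}\big(2\,\mathbb E\delta_n+\delta_n'\big)=(1-14/J)v^*-o(1).$$
The exploration and the first frame occupy a vanishing fraction of each epoch. The current epoch is a vanishing fraction of the elapsed time. This proves (b).

For (a), apply the same argument to one player and its own estimates, using (4) in place of Theorem 2(a). Ignoring collisions, that player's expected reward per slot has lower limit at least
$$(1-e^{-\lambda/M})(1-4\lambda)e^{2\lambda}v^* .$$
Only $o(t)$ of the first $t$ slots contain exploration by any player. In each remaining slot, every other player holds the played arm with probability at most $1-e^{-\lambda/M}$. These holdings are independent of each other and of the first player's run. Multiplying by $e^{-\lambda(M-1)/M}$ and summing over the players gives (a), as in Appendix A. ∎

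## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[2] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[3] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[4] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[5] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[6] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *Theor. Comput. Sci.*, vol. 558, 2014.

[7] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635.

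[8] "Learning restless matchings: Dynamic-oracle regret and efficient approximation," arXiv:2612.47885.

[9] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[10] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

[11] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[12] A. Proutiere and P.-A. Wang, "An optimal algorithm for multiplayer multi-armed bandits," arXiv:1909.13079.

[13] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," arXiv:2202.09653.

[14] H. Liu, K. Liu, and Q. Zhao, "Decentralized restless bandit with multiple players and unknown dynamics," arXiv:1102.2975.

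[15] T. Gafni and K. Cohen, "Distributed learning over Markovian fading channels for stable spectrum access," *IEEE Access*, vol. 10, 2022.

[16] W. Hu and P. Frazier, "An asymptotically optimal index policy for finite-horizon restless bandits," arXiv:1707.00205.

[17] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *Proc. NeurIPS*, 2023.

[18] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, 2014.

[19] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
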